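# The Price of Linearity in the White Noise Model on the Sphere

Claude

*Autonomous unpublished manuscript*

Proposed running head: Linear and Nonlinear Risk on the Sphere

**Abstract**

A function on the $d$-dimensional sphere, Hölder continuous of order $0<\beta\le1$, is estimated from Gaussian white noise under the $L_p$-loss. Linear estimators are known to attain the minimax rate, and in the uniform norm they attain the exact constant. We let the noise size tend to zero and determine how the asymptotic constants depend on the dimension. For $2\le p\le d$ the normalized minimax constant is of order $p^\beta$, uniformly in $d$. For fixed $2<p<\infty$ the best linear estimator is worse by the factor $d^{(\beta/\pi)\arcsin(1-2/p)}$, up to powers of $\log d$. For $p=2$ the loss from linearity stays bounded as $d\to\infty$, and for Lipschitz functions it disappears.

**Key Words:** asymptotic minimax risk, Gaussian white noise, high dimension, Hölder class, linear estimators, spherical data.

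## 1 Introduction

Denote by $S_d$, $d\ge2$, the unit sphere of $\mathbf R^{d+1}$, by $\delta$ its geodesic distance, and by $\mu$ its uniform probability measure. We observe

$$dX(x)=f(x)\,d\mu(x)+\epsilon\,dW(x),\qquad x\in S_d,$$

where $W$ is Gaussian white noise with control measure $\mu$. The signal belongs to

$$\Lambda(\beta,L)=\{f:\ |f(x)-f(y)|\le L\delta(x,y)^\beta,\ x,y\in S_d\},\qquad 0<\beta\le1 .$$

With $\|\cdot\|_p$ the norm of $L_p(\mu)$, the minimax risk is

$$r_\epsilon=\inf_{\hat f}\sup_{f\in\Lambda(\beta,L)}\big(E_f\|\hat f-f\|_p^p\big)^{1/p}.$$

The linear minimax risk $r_\epsilon^{\rm lin}$ is obtained by restricting the infimum to estimators $\hat f(x)=\int K(x,y)\,dX(y)$ with nonrandom $K\in L_2(\mu\otimes\mu)$. These include kernel, Fourier series and spline estimators with any nonrandom tuning. We measure both risks in the unit

$$\psi_\epsilon=L\kappa^{-\beta},\qquad \kappa=\left(\frac{d!\,L^2}{2\epsilon^2}\right)^{1/(2\beta+d)} .$$

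There are asymptotically $N=2\kappa^d/d!$ spherical harmonics of degree at most $\kappa$, and $\kappa$ solves the balance equation $\epsilon^2N=\psi_\epsilon^2$. Every limit in $\epsilon$ below is taken with $d,p,\beta,L$ fixed.

**Theorem 1** *There are universal constants $0<c<C<\infty$ such that for $0<\beta\le1$ and $2\le p\le d$,*

$$c\,p^\beta\le\liminf_{\epsilon\to0}\frac{r_\epsilon}{\psi_\epsilon}\le\limsup_{\epsilon\to0}\frac{r_\epsilon}{\psi_\epsilon}\le C\,p^\beta .$$

For a fixed loss the minimax constant is thus bounded in the dimension. Our main result is that the linear constant is unbounded as soon as $p>2$. Put

$$\theta_p=\arcsin(1-2/p).$$

**Theorem 2** *Let $2<p<\infty$ and $0<\beta\le1$. There are positive constants $c,C$, depending only on $p$ and $\beta$, such that for all $d\ge2$,*

$$c\left(\frac d{\log d}\right)^{\beta\theta_p/\pi}\le\liminf_{\epsilon\to0}\frac{r^{\rm lin}_\epsilon}{\psi_\epsilon}\le\limsup_{\epsilon\to0}\frac{r^{\rm lin}_\epsilon}{\psi_\epsilon}\le C\,d^{\beta\theta_p/\pi}\log d .$$

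By the two theorems, the ratio of the linear to the unrestricted risk is $d^{\beta\theta_p/\pi+o(1)}$ when first $\epsilon\to0$ and then $d\to\infty$. In terms of the sample size $n=\epsilon^{-2}$, both risks decrease as $n^{-\beta/(2\beta+d)}$. To reach the same accuracy, a linear estimator therefore needs

$$d^{(\theta_p/\pi+o(1))d}$$

times as many observations as the best estimator. For $p=4$ this factor is $d^{(1/6+o(1))d}$.

The quadratic loss behaves differently. Let $Z$ be a standard normal variable.

**Theorem 3** *Let $p=2$ and fix $0<\beta\le1$. As $d\to\infty$,*

$$2^{\beta-1}\big(E|Z|^{2\beta}\big)^{1/2}-o(1)\le\liminf_{\epsilon\to0}\frac{r_\epsilon}{\psi_\epsilon}\le\limsup_{\epsilon\to0}\frac{r^{\rm lin}_\epsilon}{\psi_\epsilon}\le2^{\beta-1}+o(1).$$

For $\beta=1$ both bounds tend to $1$, which gives the exact high-dimensional limit of the minimax constant for Lipschitz functions. For other $\beta$ the two limiting constants differ by a factor less than $1.13$.

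Klemelä (1999) found exact constants on the sphere in two cases. A kernel estimator is asymptotically minimax over Hölder classes in the uniform norm, as in Korostelev (1993) and Donoho (1994). A Fourier series estimator is asymptotically minimax over Sobolev balls in $L_2$, as in Pinsker (1980). Both estimators are linear, and one might expect linear smoothing to remain nearly efficient for the losses in between. Theorems 1 and 2 show that over Hölder classes its inefficiency is unbounded, and they identify the exponent.

The rate $\psi_\epsilon$ and its attainment by linear methods are classical (Stone, 1982). Linear estimators are known to lose in rate over classes of spatially inhomogeneous smoothness (Nemirovskii, 1985; Donoho and Johnstone, 1998). Hölder classes are not of this kind, and the effect found here comes from the dimension. For the $L_2$-loss in growing dimension, Lu, Ding, Zhang, and Lin (2024) obtained Pinsker constants for ellipsoids on the sphere. Bizeul and Klartag (2025) obtained the order of the $L_2$-risk for Lipschitz functions in a range of subexponential sample sizes.

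The angle $\theta_p$ is familiar from the theory of $L_p$ spectral multipliers; see Hebisch, Mauceri, and Meda (2004) and Carbonaro and Dragičević (2017). The exponent $\theta_p/\pi$ also occurs in upper bounds of Eskenazis and Ivanisvili (2020) for Gaussian polynomials. From this theory we take the idea that dimension-free $L_p$ bounds force analyticity in a sector. We show that the bias of a linear estimator over a Hölder class already imposes such a constraint, and that the constraint conflicts with a small variance.

We do not find exact constants for fixed $d$ or for $p>2$. The nonlinear estimator of Theorem 1 searches a finite net, and we make no claim about its computational cost.

Theorem 1 is proved in Sections 2 and 3, Theorem 2 in Sections 4 and 5, and Theorem 3 in Section 6. Elementary facts about spheres are collected in the Appendix.

In the proofs we use the metric $\rho=\kappa\delta$ and divide the signal by $\psi_\epsilon$. The problem becomes

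$$dX=f\,d\mu+N^{-1/2}dW,\qquad [f]_\beta:=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\rho(x,y)^\beta}\le1, \tag{1}$$

and the risks become $r_\epsilon/\psi_\epsilon$ and $r^{\rm lin}_\epsilon/\psi_\epsilon$. Gradients and the operator $A=-\Delta$ refer to $\rho$. We write $B(x,h)$, or $B_h$, for a cap of radius $h$. The projection on the eigenspaces of $A$ with eigenvalues at most $u^2$ is $\Pi_u$, and its rank is $N(u)$. Thus

$$\|g-\Pi_ug\|_2\le u^{-1}\|\nabla g\|_2 . \tag{2}$$

Finally, $q=p/(p-1)$, and $v_d$ is the volume of the unit ball of $\mathbf R^d$.

## 2 The Upper Bound

In this section $C$ denotes universal constants. We first cover a Lipschitz class in $L_p$. The spectral projection is applied to a power of the current error, and not to the signal. This use of the Mazur map to carry a spectral inequality from $L_2$ to $L_p$ follows Matoušek (1997).

**Lemma 4** *Let $p\ge2$, let $a,H,u>0$, and put $\mathcal F=\{f:[f]_1\le a,\ \|f\|_\infty\le H\}$ and $s_0=200pa/u$. There is an $s_0$-net $\mathcal N\subset\mathcal F$ of $\mathcal F$ in $L_p$ with*

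$$\log|\mathcal N|\le C\big(1+p\log_+(H/s_0)\big)N(u).$$

*Proof.* For $h\ne0$ put

$$\Phi(h)=\operatorname{sgn}(h)\left(\frac{|h|}{\|h\|_p}\right)^{p/2},\qquad J(h)=\operatorname{sgn}(h)\left(\frac{|h|}{\|h\|_p}\right)^{p-1}.$$

Then $\|\Phi(h)\|_2=\|J(h)\|_q=1$ and $\int J(h)h\,d\mu=\|h\|_p$. Since $J=\operatorname{sgn}(\Phi)|\Phi|^{2/q}$ and $1\le2/q<2$, the mean value theorem and Hölder's inequality give

$$\|J(h)-J(h')\|_q\le4\|\Phi(h)-\Phi(h')\|_2. \tag{3}$$

We also use the smoothness inequality of $L_p$, $p\ge2$ (see Dümbgen, van de Geer, Veraar, and Wellner, 2010):

$$\|h+w\|_p^2\le\|h\|_p^2+2\|h\|_p\int J(h)w\,d\mu+(p-1)\|w\|_p^2. \tag{4}$$

Fix $g\in\mathcal F$ and $s\ge s_0$. We claim that $\{f\in\mathcal F:\|f-g\|_p\le s\}$ is covered by at most $202^{N(u)}$ balls of radius $se^{-1/(128p)}$ with centers in $\mathcal F$.

The center $g$ serves those $f$ for which $\|f-g\|_p<s/2$. For any other $f$, put $h=f-g$. The chain rule gives

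$$\|\nabla\Phi(h)\|_2\le\frac p2\,\frac{2a}{\|h\|_p}\le\frac u{100}.$$

By (2), $\Phi(h)$ is within $1/100$ of the unit ball of the range of $\Pi_u$. That ball has a $1/100$-net of at most $201^{N(u)}$ points. Hence these functions $h$ can be divided into at most $201^{N(u)}$ groups so that $\|\Phi(h)-\Phi(h')\|_2\le4/100$ within each group.

Choose a representative $h'$ of each group. For every $h$ in its group, (3) gives

$$\int J(h)h'\,d\mu\ge\tfrac12\|h'\|_p\ge s/4 .$$

With $\lambda=1/(8p)$, inequality (4) yields

$$\|h-\lambda h'\|_p^2\le s^2\big(1-\lambda/4+(p-1)\lambda^2\big)\le s^2\big(1-1/(64p)\big).$$

The new center $g+\lambda h'$ lies in $\mathcal F$ by convexity. This proves the claim. Start from $g=0$ and $s=H$, and apply the claim until the radius is at most $s_0$. $\square$

The estimator has two parts. Let $Qf(x)$ be the mean of $f$ over $B(x,2d)$. The first part is the kernel estimator

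$$\hat f_0(x)=X(B(x,2d))/\mu(B_{2d}).$$

It is unbiased for $Qf$. By Lemma 10 and $p\le d$,

$$\limsup_{\epsilon\to0}\big(E\|\hat f_0-Qf\|_p^p\big)^{1/p}\le\sqrt p\,(\pi/4)^{d/2}\le C. \tag{5}$$

The second part estimates the remainder $g=f-Qf$. By Lemma 11, $[g]_\beta\le2$, and clearly $\|g\|_\infty\le H:=(2d)^\beta$.

Put $u=e^{-2}$ and $t=p/u$. By Lemma 11, $g$ is uniformly within $2t^\beta$ of a member of the class $\mathcal F$ with $a=2t^{\beta-1}$. Lemma 4 therefore gives a nonrandom set $\mathcal N$ of functions bounded by $H$, such that some $g^*\in\mathcal N$ satisfies

$$\|g-g^*\|_p\le s:=402\,t^\beta .$$

Since $2H/s\le d/p$, $H/s_0\le d/p$ and $p\log(d/p)\le d$, we have

$$\log|\mathcal N|\le Cd\,N(u),\qquad (2H/s)^{p-2}\le e^d. \tag{6}$$

We select from $\mathcal N$ by the minimum distance method of Yatracos (1985). Let $\mathcal J$ consist of the functions $J(g_1-g_2)$ with $g_1,g_2\in\mathcal N$ and $\|g_1-g_2\|_p\ge s$. For $\ell\in\mathcal J$ we have $\|\ell\|_2^2\le(2H/s)^{p-2}\le e^d$. The operator $Q$ is a self-adjoint contraction of $L_2$, so

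$$Y(\ell):=\int(\ell-Q\ell)\,dX=\int g\ell\,d\mu+\zeta(\ell),$$

where $\zeta(\ell)$ is centered normal with variance at most $4e^d/N$. Put $\zeta^*=\max_{\ell\in\mathcal J}|\zeta(\ell)|$. The Gaussian maximal inequality, (6) and Lemma 10 give

$$\limsup_{\epsilon\to0}\big(E(\zeta^*)^p\big)^{1/p}\le C\limsup_{\epsilon\to0}\left(\frac{e^d(p+dN(u))}{N}\right)^{1/2}=C(de^{-d})^{1/2}\le C. \tag{7}$$

Let $\hat g$ minimize $\max_{\ell\in\mathcal J}|Y(\ell)-\int g_1\ell\,d\mu|$ over $g_1\in\mathcal N$. At $g^*$ this criterion is at most $s+\zeta^*$. If $\|\hat g-g^*\|_p\ge s$, then testing with $\ell=J(\hat g-g^*)$ shows that $\|\hat g-g^*\|_p\le2(s+\zeta^*)$. In either case,

$$\|\hat g-g\|_p\le3s+2\zeta^*.$$

By (5) and (7), the maximal risk of $\hat f=\hat f_0+\hat g$ is asymptotically at most $Cp^\beta$. This is the upper bound of Theorem 1.

## 3 The Lower Bound

We place cones at random points and allow them to overlap. Let $h=d/e^3$, and let $n$ be the integer part of $1/\mu(B_h)$. Take independent uniform points $x_1,\dots,x_n$ and independent fair variables $\omega_i\in\{0,1\}$. Define

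$$\varphi_i(x)=\big(h-\rho(x,x_i)\big)_+^\beta,\qquad f=\max_i\omega_i\varphi_i .$$

Then $[f]_\beta\le1$. By Lemma 10,

$$\limsup_{\epsilon\to0}N\|\varphi_i\|_2^2\le h^{2\beta}e^{-2d}<1. \tag{8}$$

Fix $x$ and put $a=p/(2d)\le1/2$. Let $\mathcal E_x$ be the event that exactly one of the points lies in $B(x,h)$, and that this point lies in $B(x,(1-a)h)$. Then

$$P(\mathcal E_x)=n\mu(B_{(1-a)h})\big(1-\mu(B_h)\big)^{n-1}\longrightarrow e^{-1}(1-a)^d\ge e^{-p-1}.$$

On $\mathcal E_x$, if $x_i$ is that point, then $f(x)=\omega_i\varphi_i(x)$ and $\varphi_i(x)\ge(ah)^\beta$.

Condition on all the points and on $\omega_j$, $j\ne i$. The two remaining signals differ pointwise by at most $\varphi_i$. By (8), for small $\epsilon$ the laws of the observation have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Any estimator therefore has an error of at least $(ah)^\beta/2$ at $x$, with conditional probability at least $1/4$. Integration over $x$ gives

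$$\liminf_{\epsilon\to0}\left(\frac{r_\epsilon}{\psi_\epsilon}\right)^p\ge\frac{e^{-p-1}}4\left(\frac12\Big(\frac p{2e^3}\Big)^\beta\right)^p .$$

This completes the proof of Theorem 1. $\square$

## 4 The Upper Bound for Linear Estimators

In Sections 4 and 5, $p>2$ is fixed, and constants may depend on $p$ and $\beta$ only. We use the following theorem of Liskevich and Perelmuter (1995): a symmetric Markov semigroup $e^{-\zeta A}$ is a contraction of $L_p$ for all complex $\zeta$ with $|\arg\zeta|\le\pi/2-\theta_p$.

Let $\theta_p<\theta<\pi/2$. For $\arg z=\pm\theta$ and $\zeta=e^{\pm i(\pi/2-\theta_p)}$ we have $(A-z)^{-1}=\zeta\int_0^\infty e^{v\zeta z}e^{-v\zeta A}dv$. Hence

$$\|(z-A)^{-1}\|_{p\to p}\le\frac1{|z|\sin(\theta-\theta_p)}. \tag{9}$$

**Lemma 5** *Let $\alpha=\pi/(2\theta)$ and $m(z)=\exp(-z^\alpha)$. If $[f]_\beta\le1$ and $t>0$, then*

$$\|f-m(tA)f\|_p\le\frac{C\,t^{\beta/2}}{\theta-\theta_p}.$$

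*Proof.* First let $[g]_1\le1$, and put $w_s=e^{-sA}e^{\lambda g}$ for real $\lambda$. Integration by parts gives

$$\frac d{ds}\int e^{-2\lambda g}w_s^2\,d\mu=-2\int e^{-2\lambda g}\big(|\nabla w_s|^2-2\lambda w_s\nabla g\cdot\nabla w_s\big)d\mu\le2\lambda^2\int e^{-2\lambda g}w_s^2\,d\mu .$$

Thus $\int e^{-\lambda g}w_s\,d\mu\le e^{\lambda^2s}$; this is the argument of Davies (1989). The left side is the moment generating function of the increment of $g$, over time $s$, along the stationary diffusion with generator $-A$. By Jensen's inequality, $\|g-e^{-sA}g\|_p\le C\sqrt s$.

Approximating $f$ by Lemma 11 at the scale $\sqrt s$, we obtain $\|f-e^{-sA}f\|_p\le Cs^{\beta/2}$. Therefore, for $r>0$,

$$\|A(r+A)^{-1}f\|_p=\Big\|\int_0^\infty e^{-v}\big(f-e^{-vA/r}f\big)dv\Big\|_p\le Cr^{-\beta/2}.$$

For $\arg z=\pm\theta$, write

$$A(z-A)^{-1}=\big[(|z|+z)(z-A)^{-1}-I\big]\,A(|z|+A)^{-1}.$$

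Together with (9), this gives $\|A(z-A)^{-1}f\|_p\le C|z|^{-\beta/2}/(\theta-\theta_p)$.

In the sector $|\arg z|\le\theta$ we have $|1-m(z)|\le\min(2,|z|^\alpha)$. Cauchy's formula for $(1-m(tz))/z$, applied on each eigenspace, shows that

$$f-m(tA)f=\frac1{2\pi i}\int\frac{1-m(tz)}z\,A(z-A)^{-1}f\,dz,$$

where the integral is over the boundary of the sector. The lemma follows, because

$$\int_0^\infty\min\big(2,(tr)^\alpha\big)\,r^{-1-\beta/2}dr\le Ct^{\beta/2}. \qquad\square$$

Take $t=d^{1/\alpha}$, and let $\hat f$ be the Fourier series estimator with the multiplier $m(tA)$. By rotation invariance its variance is the same at every point. With $x=d/(2\alpha)\le d/2$, Lemma 10 shows that this variance converges to

$$\int_0^\infty\exp(-2d\,u^{2\alpha})\,d(u^d)=\Gamma(1+x)(2d)^{-x}\le\Big(\frac{1+x}{2d}\Big)^x\le1 .$$

By Lemma 5 the maximal risk is asymptotically at most

$$C+\frac{C\,d^{\beta\theta/\pi}}{\theta-\theta_p}.$$

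The choice $\theta-\theta_p=\min\{1/\log d,\ (\pi/2-\theta_p)/2\}$ gives the upper bound of Theorem 2.

## 5 The Lower Bound for Linear Estimators

Let $b>\liminf_{\epsilon\to0}r^{\rm lin}_\epsilon/\psi_\epsilon$. Theorem 1 with $p=2$ shows that $b\ge c_0$ for a universal $c_0>0$. Along a sequence $\epsilon\to0$ there are linear estimators with maximal risk at most $b$ in the model (1). Let $K$ be the kernel of such an estimator, and $T$ the corresponding integral operator. Jensen's inequality, and the risk at $f=0$, give

$$\|f-Tf\|_p\le b[f]_\beta,\qquad \|K\|_{L_2(\mu\otimes\mu)}^2\le Nb^2. \tag{10}$$

In particular $T1=1$. Both inequalities are preserved when $K$ is averaged over rotations. We may therefore assume that $K(x,y)$ depends only on $\rho(x,y)$.

The first step shows that the bias bound improves on functions of small support. Random rotations are used for a related purpose by Stein (1961). We combine the rotated copies by a maximum, which preserves the Hölder condition.

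**Lemma 6** *For every Hölder function $\varphi\ge0$ on $S_d$,*

$$\|\varphi-T\varphi\|_p\le8b\,[\varphi]_\beta\,\mu(\varphi>0)^{1/p}.$$

*Proof.* Assume $\varphi\ne0$, and let $n$ be the integer part of $1/\mu(\varphi>0)$. Define

$$H(u)=\int_0^u\mu(\varphi\le v)^{1-n}\,dv .$$

The integrand is at most $e$, so $H$ has Lipschitz constant at most $e$. Let $O_1,\dots,O_n$ be independent uniform rotations, and put

$$f=H\big(\max_i\varphi\circ O_i\big).$$

Then $[f]_\beta\le e[\varphi]_\beta$. For $v\ge0$,

$$P\big(\max_j\varphi(O_jx)>v\ \big|\ O_i\big)=1-\mu(\varphi\le v)^{n-1}+\mu(\varphi\le v)^{n-1}\,1\{\varphi(O_ix)>v\}.$$

Multiplying by $H'(v)$ and integrating, we find that $E(f\mid O_i)$ equals $\varphi\circ O_i$ plus a constant. Since $T$ is symmetric, fixes constants and commutes with rotations, $G=f-Tf$ satisfies

$$E(G\mid O_i)=(\varphi-T\varphi)\circ O_i,\qquad EG=0 .$$

For any function $Y$ of the rotations,

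$$\sum_{i=1}^nE\big|E(Y\mid O_i)-EY\big|^p\le2^pE|Y|^p .$$

Indeed, the map $Y\mapsto(E(Y\mid O_i)-EY)_i$ has norm at most $1$ for $p=2$, by orthogonality, and at most $2$ for $p=\infty$. The Riesz–Thorin theorem gives the intermediate cases.

Apply this to $Y=G(x)$, integrate over $x$, and use (10). We obtain

$$n\|\varphi-T\varphi\|_p^p\le(2eb[\varphi]_\beta)^p .$$

The lemma follows from $1/n\le2\mu(\varphi>0)$ and $2^{1+1/p}e<8$. $\square$

We now pass to the tangent space. For the rest of this section, norms of functions on $\mathbf R^d$ refer to the Lebesgue measure, denoted by $|\cdot|$.

**Lemma 7** *There is a radial $k\in L_2(\mathbf R^d)$ such that*

$$\|k\|_2^2\le b^2v_d(2\pi)^{-d}, \tag{11}$$

*and such that every compactly supported Lipschitz function $\varphi\ge0$ on $\mathbf R^d$ satisfies*

$$\|\varphi-k*\varphi\|_p\le8b\,[\varphi]_\beta\,|\{\varphi>0\}|^{1/p}. \tag{12}$$

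*Proof.* Let $V_\epsilon$ be the Riemannian volume of $(S_d,\rho)$, and write $K(x,y)=V_\epsilon k_\epsilon(\rho(x,y))$. Then $k_\epsilon$ is the kernel of $T$ with respect to the Riemannian volume. By (10) and Lemma 10, the square of its $L_2$ norm in $y$ is at most $b^2N/V_\epsilon=b^2v_d(2\pi)^{-d}$.

In normal coordinates at a fixed point, the metric and the volume element converge to the Euclidean ones, uniformly on bounded sets. Hence a subsequence of the functions $k_\epsilon(|\cdot|)$ converges weakly in $L_2$ on every ball. The limit $k$ is radial and satisfies (11).

Transfer $\varphi$ and a smooth compactly supported function $\chi$ to the sphere by these coordinates. Lemma 6 is unchanged when $\mu$ is replaced by the Riemannian volume, so it bounds $\int(\varphi-T\varphi)\chi$. The Hölder seminorm of $\varphi$, the volume of $\{\varphi>0\}$ and the $L_q$ norm of $\chi$ converge to their Euclidean values.

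In polar coordinates, $\int(T\varphi)\chi$ is the integral of $k_\epsilon(r)$, with respect to the radial volume element, against the function

$$r\mapsto\int\chi(x)\,\big(\text{mean of }\varphi\text{ on }\{y:\rho(x,y)=r\}\big)\,d{\rm vol}(x).$$

These functions are supported in a common bounded interval and converge uniformly to their Euclidean analogue. Thus $\int(T\varphi)\chi\to\int(k*\varphi)\chi$. Taking the supremum over $\|\chi\|_q\le1$ proves (12). $\square$

Consider the Laplace transform

$$F(z)=\int_{\mathbf R^d}k(y)e^{-z|y|^2}dy,$$

which is holomorphic for $\operatorname{Re}z>0$. The variance makes $F$ small for large $z$. The bias keeps it near $1$ for small $z$, and also bounds it in a whole sector.

**Lemma 8** *The following estimates hold.*

(i) $|F(z)|\le b\,\big(e/(4d\operatorname{Re}z)\big)^{d/4}$ *for* $\operatorname{Re}z>0$.

(ii) $|1-F(z)|\le Cb\,(dz)^{\beta/2}$ *for real* $z>0$.

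(iii) $|1-F(z)|\le Cb\,d^2|z|^{\beta/2}$ *for* $|\arg z|\le\theta_p$.

*Proof.* (i) The Cauchy–Schwarz inequality gives $|F(z)|\le\|k\|_2\,(\pi/(2\operatorname{Re}z))^{d/4}$. Use (11) and $v_d\le(2\pi e/d)^{d/2}$.

(ii) Splitting a complex function into four nonnegative parts extends (12) to complex $\varphi$, with the constant $32$ and the set $\{\varphi\ne0\}$. Choose a smooth $\eta$, supported in the unit ball, with $0\le\eta\le1$ and $\int\eta^2\ge v_d/2$. For $\varphi(x)=e^{i\xi\cdot x}\eta(x/R)$, Hölder's inequality gives

$$R^{-d}\Big|\int(\varphi-k*\varphi)\,\overline\varphi\,\Big|\le32b\big(2|\xi|^\beta+o(1)\big)v_d,\qquad R\to\infty .$$

Let $\hat k$ be the Fourier transform of $k$. By Plancherel's theorem, the left side tends to $|1-\hat k(\xi)|\int\eta^2$ at every Lebesgue point $\xi$ of $\hat k$. Hence $|1-\hat k(\xi)|\le128\,b|\xi|^\beta$ almost everywhere. Now (ii) follows from $F(z)=E\hat k(\sqrt{2z}\,G)$, where $G$ is standard normal in $\mathbf R^d$.

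(iii) Let $g_a(y)=e^{-a|y|^2}$ with $\operatorname{Re}a>0$. Then

$$g_a=\int_0^\infty a^2e^{-av}\varphi_v\,dv,\qquad \varphi_v(y)=(v-|y|^2)_+ .$$

Here $[\varphi_v]_\beta\le2v^{1-\beta/2}$ and $|\{\varphi_v>0\}|=v_dv^{d/2}$. Put $x=d/(2p)$. By (12) and Minkowski's inequality,

$$\|g_a-k*g_a\|_p\le16b\,v_d^{1/p}|a|^2\,\Gamma(x+2-\beta/2)\,(\operatorname{Re}a)^{-x-2+\beta/2}.$$

We have $\|g_a\|_p=(\pi/(p\operatorname{Re}a))^x$ and $v_d^{1/p}(p/\pi)^x\le(e/x)^x$. Stirling's formula gives $(e/x)^x\Gamma(x+2-\beta/2)\le Cd^2$. Consequently

$$\|g_a-k*g_a\|_p\le Cb\,d^2\Big(\frac{|a|}{\operatorname{Re}a}\Big)^2(\operatorname{Re}a)^{\beta/2}\,\|g_a\|_p. \tag{13}$$

Take $\lambda>0$ and $s=1/p+i\tau$ with $|\tau|\le(pq)^{-1/2}$. Put

$$a=\lambda s,\qquad a'=\lambda(1-s),\qquad z=\lambda s(1-s).$$

Direct Gaussian integration gives

$$\|g_a\|_p\|g_{a'}\|_q=(\pi/\lambda)^{d/2},\qquad g_a*g_{a'}=(\pi/\lambda)^{d/2}g_z .$$

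The second identity implies

$$\int(g_a-k*g_a)\,g_{a'}=(\pi/\lambda)^{d/2}\big(1-F(z)\big).$$

Also $|a|/\operatorname{Re}a\le\sqrt p$ and $\operatorname{Re}a\le2|z|$. Hölder's inequality and (13) now prove (iii) at this point $z$.

It remains to see which points are reached. We have

$$s(1-s)=\frac1{pq}+\tau^2+i\tau\Big(1-\frac2p\Big).$$

At $\tau=\pm(pq)^{-1/2}$ this number has modulus $(pq)^{-1/2}$, so the sine of its argument is $\pm(1-2/p)$. As $\tau$ and $\lambda$ vary, $z$ therefore covers the sector $|\arg z|\le\theta_p$. $\square$

We can now finish the proof of Theorem 2. We may assume $b\le d$, since otherwise the lower bound is immediate. Put

$$\alpha=\frac\pi{2\theta_p},\qquad z_1=\frac{e^5}{4d\cos\theta_p}.$$

Apply the maximum principle to $F(z)\exp\big(d(z/z_1)^\alpha\big)$ on the region $|\arg z|\le\theta_p$, $|z|\le z_1$. By (iii), this function extends continuously to $0$.

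On the two rays the exponential has modulus $1$, and $|F|\le Cbd^2$ by (iii) and $b\ge c_0$. On the arc the exponential has modulus at most $e^d$, and $|F|\le be^{-d}$ by (i). Hence, for a constant $C_1\ge1$,

$$|F(z)|\le C_1d^3\exp\big(-d(z/z_1)^\alpha\big),\qquad 0<z\le z_1 .$$

Define

$$z_0=z_1\left(\frac{\log(2C_1d^3)}d\right)^{1/\alpha}.$$

If $z_0>z_1$, then $d$ is bounded by a constant, and $b\ge c_0$ suffices. Otherwise $|F(z_0)|\le1/2$, and (ii) gives

$$b\ge c\,(dz_0)^{-\beta/2}\ge c'\left(\frac d{\log d}\right)^{\beta/(2\alpha)}.$$

Since $\beta/(2\alpha)=\beta\theta_p/\pi$, Theorem 2 is proved. $\square$

## 6 Estimation with the $L_2$-loss

For the upper bound of Theorem 3, use the projection estimator with $\Pi_u$, where $u=1-d^{-1/2}$. Its integrated variance tends to $u^d$ as $\epsilon\to0$, and $u^d\to0$ as $d\to\infty$. Apply Lemma 11 with $t=2/u$. The function $f-f_t$ is within $(1-\beta)t^\beta/2$ of a constant, so (2) gives

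$$\|f-\Pi_uf\|_2\le\tfrac12(1-\beta)t^\beta+\beta t^{\beta-1}/u=2^{\beta-1}u^{-\beta}.$$

This proves the upper bound. The intermediate approximation by Lipschitz functions is due to Korneichuk (see Korneichuk, 1991).

For the lower bound put $u=1+d^{-1/2}$ and $D=N(u)$. Let $e_1,\dots,e_D$ be an orthonormal basis of the range of $\Pi_u$, and put $e(x)=D^{-1/2}(e_j(x))_{j\le D}$. Then

$$|e(x)|=1,\qquad \int e(x)e(x)^{\top}d\mu(x)=D^{-1}I. \tag{14}$$

With $\xi$ standard normal in $\mathbf R^D$, define the isotropic field $U(x)=\xi\cdot e(x)$.

**Lemma 9** *Let $a=u(1+4u^2d^{-1/2})^{1/2}$. There is a random function $G$, determined by $\xi$, such that $[G]_1\le a$ and $E\|G-U\|_2^2\le Cd^{-1/2}$, with $C$ universal.*

*Proof.* Write $EU(x)U(y)=c(x\cdot y)$, and put $\sigma=u^2\kappa^2$. The function $c$ is an average of normalized Gegenbauer polynomials whose eigenvalues $\sigma_j=j(j+d-1)$ are at most $\sigma$. Their first two derivatives at $1$ are $\sigma_j/d$ and $\sigma_j(\sigma_j-d)/(d(d+2))$. Thus $c'(1)\le\sigma/d$ and $c''(1)\le\sigma^2/d^2$.

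Fix $x$ and $t$, and put $\tau=t/\kappa$. For unit vectors $v\perp x$ let

$$Y_t(v)=-\frac\partial{\partial t}U(x\cos\tau+v\sin\tau).$$

This process has covariance $\gamma(v\cdot v')$, where, with $w=\cos^2\tau+s\sin^2\tau$,

$$\kappa^2\gamma(s)=c'(w)(\sin^2\tau+s\cos^2\tau)+c''(w)(1-s)^2\sin^2\tau\cos^2\tau .$$

It follows that $\gamma(1)\le u^2/d$ and

$$\gamma'(1)=\kappa^{-2}\big(c'(1)\cos^2\tau+c''(1)\sin^2\tau\big)\le\frac{u^2}d\Big(1+\frac{u^2t^2}d\Big).$$

By Schoenberg (1942), $\gamma$ is a nonnegative combination of Gegenbauer polynomials, whose derivatives are largest at $1$. Hence $\gamma(1)-\gamma(s)\le\gamma'(1)(1-s)$.

Put $M_t=\sup_vY_t(v)$. Comparison with a linear Gaussian process by the Sudakov–Fernique inequality gives $EM_t\le(d\gamma'(1))^{1/2}\le a$ for $t\le2d^{1/4}$. The Gaussian Poincaré inequality then gives $E(M_t-a)_+^2\le u^2/d$.

Let $\bar U$ be $U$ truncated at $\pm d^{1/4}$, and define

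$$G(x)=\inf_y\big(\bar U(y)+a\rho(x,y)\big).$$

Then $[G]_1\le a$. Points with $\rho(x,y)>2d^{1/4}$ do not affect the infimum. Integrating along geodesics to the other points, we get

$$0\le\bar U(x)-G(x)\le\int_0^{2d^{1/4}}(M_t-a)_+\,dt .$$

The right side has second moment at most $4u^2d^{-1/2}$. The truncation contributes $E(|Z|-d^{1/4})_+^2\le Cd^{-1/2}$. $\square$

The function $h(z)=\frac12\operatorname{sgn}(z)|2z|^\beta$ satisfies $|h(z)-h(z')|\le|z-z'|^\beta$. Thus $f=h(G/a)$ defines a prior on the class (1). By Lemma 9, $E\|f-h(U)\|_2^2\to0$ as $d\to\infty$, uniformly in $\epsilon$. The mutual information satisfies

$$I(\xi;X)\le\tfrac12NE\|f\|_2^2\le CN .$$

We use the entropy form of the geometric Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). Under (14), every law $\nu$ on $\mathbf R^D$, with projections $\nu_x$ on $e(x)$, satisfies

$$D\int{\rm KL}\big(\nu_x\,\|\,N(0,1)\big)\,d\mu(x)\le{\rm KL}\big(\nu\,\|\,N(0,I)\big).$$

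The corresponding inequality for relative Fisher information follows from (14) and Jensen's inequality, and this one is its integral along the Ornstein–Uhlenbeck flow. Applied to the posterior law of $\xi$, it gives

$$\limsup_{\epsilon\to0}\int I(U(x);X)\,d\mu(x)\le Cu^{-d}, \tag{15}$$

which tends to $0$ as $d\to\infty$.

Let $\chi$ be truncation at $\pm R$. The variable $\chi(h(Z))$ is symmetric. For any estimator, Pinsker's inequality therefore gives

$$E\big(\chi(\hat f(x))-\chi(h(U(x)))\big)^2\ge E\chi(h(Z))^2-4R^2\big(I(U(x);X)/2\big)^{1/2}.$$

Integrate over $x$, and use (15) and the fact that $\chi$ is a contraction. We obtain

$$\liminf_{d\to\infty}\,\liminf_{\epsilon\to0}\,(r_\epsilon/\psi_\epsilon)^2\ge E\chi(h(Z))^2 .$$

As $R\to\infty$ the right side tends to $4^{\beta-1}E|Z|^{2\beta}$. Theorem 3 follows. $\square$

## Appendix

**Lemma 10** *Let $V_\epsilon$ be the Riemannian volume of $(S_d,\rho)$. Then $N/V_\epsilon=v_d(2\pi)^{-d}$. For fixed $d$ and $u,h>0$, as $\epsilon\to0$,*

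$$N(u)/N\to u^d,\qquad N\mu(B_h)\to v_d^2\Big(\frac h{2\pi}\Big)^d\in\left[\Big(\frac{2h}{\pi d}\Big)^d,\ \Big(\frac{eh}d\Big)^d\right].$$

*Moreover $N(u)/N\le C_d(1+u)^d$ for all $u>0$ when $\kappa\ge1$.*

*Proof.* The product of $v_d$ and the surface area of $S_d$ is $2(2\pi)^d/d!$, which gives the first identity. The eigenvalues of $A$ are $j(j+d-1)/\kappa^2$, and the harmonics of degree at most $j$ span a space of dimension

$$\frac{(2j+d)(j+d-1)!}{j!\,d!}\sim\frac{2j^d}{d!}.$$

This proves both statements about $N(u)$. Finally, $V_\epsilon\mu(B_h)\to v_dh^d$, and $(2/\sqrt d)^d\le v_d\le(2\pi e/d)^{d/2}$. $\square$

**Lemma 11** *Let $[f]_\beta\le1$.*

(i) *If $Qf(x)$ is the mean of $f$ over $B(x,h)$, then $[Qf]_\beta\le1$.*

(ii) *For every $t>0$ there is a function $f_t$ with $[f_t]_1\le\beta t^{\beta-1}$, $\|f_t\|_\infty\le\|f\|_\infty$ and $0\le f-f_t\le(1-\beta)t^\beta$.*

*Proof.* A rotation in a plane through $x$ and $y$ takes $x$ to $y$ and moves no point by more than $\rho(x,y)$. This proves (i). For (ii), take

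$$f_t(x)=\inf_y\big(f(y)+\beta t^{\beta-1}\rho(x,y)\big)$$

and use $s^\beta\le(1-\beta)t^\beta+\beta t^{\beta-1}s$ for $s\ge0$. $\square$
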